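\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}
\title{Two, Four, or All Unstable Modes: Data Rates for Noninvasive Event-Triggered Consensus of Linear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The communication that identical controllable linear agents need in order to reach consensus in the $p$-th moment is studied. Events carry finite packets, obey a minimum inter-event time, and suffer known constant delays. The agents know the network and share a clock. A protocol must apply no control when the agents start in agreement, and it must converge at a given rate $\lambda$ uniformly over a ball of initial states. For every strongly connected graph we find the exact threshold for the capacity of the smallest two-way cut. In mean square, with state matrix $A$, it is the sum of the \emph{two} largest unstable exponents of $A+\lambda I$ if the agents share a random seed, of the \emph{four} largest if they randomize independently, and of \emph{all} of them if they are deterministic. For the $p$-th moment the first two numbers become $p$ and $2p$. The threshold does not depend on the delays. If the graph only has a spanning tree, the agents that are not roots must receive information for all unstable modes. The resulting conditions are tight for point-to-point links and tight within a factor of two for broadcast links.
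\end{abstract}

\section{Introduction}
Agents with unstable dynamics drift apart exponentially fast unless they keep communicating. Event-triggered control aims to make this communication as sparse as possible \cite{Dimarogonas12}, \cite{Nowzari19}. Garcia, Cao, Wang, and Casbeer \cite{Garcia15} treated general linear agents on directed graphs. Each of their agents runs models of its neighbors and transmits its exact state when a model error reaches a threshold that decays at rate $\lambda$. They obtained asymptotic consensus, positive inter-event times, and tolerance of small delays, and they noted that the convergence rate trades off against the inter-event times. This paper asks how good that tradeoff can be. The question is meaningful only when packets are finite and the information carried by event times \cite{Khojasteh16} is also counted.

For a single feedback loop the answer is the data-rate theorem. The capacity must exceed the entropy of the plant, which is the sum of \emph{all} its unstable exponents. This holds in the worst case \cite{Tatikonda04} and also in mean square \cite{Nair04}. For consensus, sufficient data rates are known for integrators \cite{Li11}, oscillators \cite{Qiu16}, and general linear agents \cite{You11}, \cite{Meng15}. All these schemes reconstruct the states of the neighbors, so every link they use needs at least the full entropy (Remark \ref{rem:model}). Kawan and Delvenne \cite{Kawan14} characterized the rates that subsystems must receive from a fully informed controller in order to keep a set invariant. They described the problem with a separate constraint on each link as essentially open.

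We solve the link-constrained problem for uniform exponential consensus in the $p$-th moment on strongly connected graphs. We consider all protocols that are noninvasive, meaning that they leave agreeing agents alone, as the protocol of \cite{Garcia15} does. Once the agents may randomize, the entropy is no longer the answer. Only the $p$ fastest modes count when the agents share a seed, and only the $2p$ fastest count when they use independent random numbers. In particular, the required capacity stays bounded as more unstable modes of bounded growth rate are added. For graphs with a spanning tree we show that the saving is confined to the roots. There our conditions are tight provided that no channel is heard both by a root and by a non-root. Capacities lying exactly on a threshold are not decided.

Several tools are borrowed. Transcript factorization and polynomial fingerprints are standard in communication complexity \cite{KN97}. The rank inequality in Theorem \ref{th:nec} is the one used in \cite{Alon09}, and the doubled cost of small error with private coins is known for two-party equality \cite{Lalonde21}. Our singular value integral is analogous to that of Falconer \cite{Falconer88}. Equality testing on graphs was studied in \cite{AES17}, and our exact test is a direct adaptation of a construction of Vrana and Christandl \cite{VC17}. The link between moments and error exponents goes back to Sahai and Mitter \cite{Sahai06}, where reliability is needed in addition to the entropy. Here reliability replaces part of the entropy. The contributions are the thresholds for randomized protocols and a protocol that attains them at all times simultaneously.

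Section \ref{sec:pre} states the problem and Section \ref{sec:nec} proves the lower bounds. Sections \ref{sec:strong} and \ref{sec:tree} give the protocols. An example follows in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
\textit{Notation}. We write $s^+=\max\{s,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=(\mathbb{E}\|X\|^p)^{1/p}$ for a random vector $X$. The letter $c$ denotes positive constants that may change from line to line. They never depend on time, initial states, or random outcomes.

\subsection{Graph Theory}
There are $N\geq2$ agents and finitely many channels. Channel $e$ has one transmitter, a nonempty set of other agents as receivers, and a capacity $C_e>0$ defined below. In a \emph{broadcast} network, as in \cite{Garcia15}, each agent has one channel to all of its out-neighbors. In a \emph{point-to-point} network each channel has one receiver. The graph $\mathcal{G}$ has an edge from the transmitter of each channel to each of its receivers.

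We assume that $\mathcal{G}$ has a directed spanning tree. The \emph{roots} are the agents with directed paths to all others. They form a strongly connected set $\RR$, and we let $1\in\RR$. The other agents are \emph{followers}. No edge leads from a follower to a root.

A channel \emph{crosses} a set $S$, $\emptyset\neq S\subsetneq\RR$, if its transmitter and one of its receivers lie in opposite parts of $(S,\RR\setminus S)$. Both directions count. A channel \emph{enters} a nonempty set $S$ of followers if its transmitter is outside $S$ and one of its receivers is in $S$. Taking minima over these two kinds of sets, define
\begin{align}
\kappa_R=\min_S\sum_{e\text{ crosses }S}C_e,\qquad
\kappa_F=\min_S\sum_{e\text{ enters }S}C_e .
\end{align}
An empty minimum is $+\infty$.

\subsection{Problem Statement}
The agents are described by
\begin{align}
\dot x_i=Ax_i+Bu_i,\qquad \|x_i(0)\|\leq1, \label{eq:agents}
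\end{align}
with $x_i\in\mathbb{R}^n$ and $(A,B)$ controllable. Any other known bound on the initial states reduces to this one by scaling. Each agent measures its own state. All agents know $A$, $B$, and the network, and they share a clock.

Events occur at multiples of a clock period $\delta>0$. An event on channel $e$ carries $b_e\geq1$ bits, and consecutive events are at least $\tau_e$ apart, where $\tau_e$ is a positive multiple of $\delta$. Each receiver gets the packet after a known constant delay of arbitrary size. The capacity $C_e$, in nats per unit time, is the positive solution of
\begin{align}
\ex^{-C_e\delta}+2^{b_e}\ex^{-C_e\tau_e}=1. \label{eq:cap}
\end{align}
Indeed, the number $W_m$ of admissible signals on $m$ clock ticks satisfies $W_m=W_{m-1}+2^{b_e}W_{m-\tau_e/\delta}$, with $W_m=1$ for $m\leq0$. Induction gives $\ex^{C_em\delta}\leq W_m\leq\ex^{C_e(m\delta+\tau_e)}$ for $m\geq0$. We use only two consequences.

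(C1) Channel $e$ carries one of at most $c\,\ex^{C_et}$ signals on $[0,t]$.

(C2) Channel $e$ can deliver one of $W$ messages, and be ready again, within time $\ln W/C_e+c$. This constant includes the delays.

By relaying, a root can therefore \emph{flood} one of $W$ messages to all roots, or to all agents, within time $c(1+\ln W)$.

A \emph{protocol} specifies the input and the transmissions of each agent as measurable functions of time, its own state history, the signals it received earlier, and the random variables available to it. We label three classes of protocols by a number $\chi$:
\begin{itemize}
\item $\chi=1$: the agents share a random seed of unrestricted length;
\item $\chi=2$: the agents have independent private seeds;
\item $\chi=\infty$: the agents are deterministic.
\end{itemize}
Let $1\leq p<\infty$ and $\lambda\geq0$. The protocol must satisfy two requirements.

(P1) If $x_1(0)=\dots=x_N(0)$, then almost surely $u_i\equiv0$ for all $i$.

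(P2) There is $K>0$ such that $\|x_i(t)-x_j(t)\|_p\leq K\ex^{-\lambda t}$ for all $i,j$, all $t\geq0$, and all initial states allowed in \eqref{eq:agents}.

Property (P1) is noninvasiveness. Without it, each agent could steer itself to the origin and never communicate.

Order the eigenvalues of $A$, with multiplicity, so that $\re\mu_1\geq\dots\geq\re\mu_n$. For $r\in[1,\infty]$ let $\theta_\ell(r)=\min\{1,(r-\ell+1)^+\}$ and
\begin{align}
h_r(\lambda)=\sum_{\ell=1}^n\theta_\ell(r)\,(\re\mu_\ell+\lambda)^+ . \label{eq:h}
\end{align}
This is the sum of the $r$ largest unstable exponents of $A+\lambda I$, interpolated linearly when $r$ is not an integer. For $r\geq n$ it equals the entropy $h_\infty(\lambda)$.

\section{Limits of event-triggered consensus with directed graphs}\label{sec:nec}

\begin{theorem}\label{th:nec}
Assume that $\mathcal{G}$ has a spanning tree. If a protocol of class $\chi$ satisfies (P1) and (P2), then
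\begin{align}
h_{\chi p}(\lambda)\leq\kappa_R,\qquad h_\infty(\lambda)\leq\kappa_F. \label{eq:nec}
\end{align}
\end{theorem}

\textit{Proof}. Fix $t>0$. Let $\Phi=\ex^{(A+\lambda I)t}$ have singular values $\sigma_1\geq\dots\geq\sigma_n$. Let $\xi$ be uniform on the unit ball, and let $1\geq\vartheta_1\geq\dots\geq\vartheta_n\geq0$. In the basis of right singular vectors, the condition $\|\Phi\xi-y\|\leq s$ confines coordinate $\ell$ of $\xi$ to an interval of length $2\min\{1,s/\sigma_\ell\}\leq2(s/\sigma_\ell)^{\vartheta_\ell}$. Weyl's inequalities state that $\sum_{\ell\leq m}\ln\sigma_\ell\geq t\sum_{\ell\leq m}(\re\mu_\ell+\lambda)$ for every $m$. Summation by parts then gives, for all $y\in\mathbb{R}^n$ and $s>0$,
\begin{align}
\Pr\{\|\Phi\xi-y\|\leq s\}\leq c\,s^{\sum\vartheta_\ell}\,\ex^{-t\sum\vartheta_\ell(\re\mu_\ell+\lambda)}. \label{eq:ball}
\end{align}

\textit{Roots.} Suppose $\kappa_R<\infty$ and let $S$ attain it. Start the agents of $S$ at $\xi$ and the other roots at $\zeta$. The followers have no influence on the roots. Let $\Pi(\xi,\zeta)$ be the probability that all root inputs vanish on $[0,t]$. On that event the two sides differ by $\ex^{At}(\xi-\zeta)$ at time $t$. Hence (P1) and (P2) give
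\begin{align}
\Pi(\xi,\xi)=1,\quad
\Pi(\xi,\zeta)\leq\min\Big\{1,\frac{K^p}{\|\Phi(\xi-\zeta)\|^p}\Big\}. \label{eq:Pi}
\end{align}

A transcript $\pi$ lists the signals on $[0,t]$ of all channels crossing $S$. By (C1) there are $\Gamma\leq c\,\ex^{\kappa_Rt}$ transcripts. Assume first that the seeds are independent. Let $f_\pi(\xi)$ be the probability that the side $S$, started at $\xi$ and fed the incoming signals of $\pi$, produces the outgoing signals of $\pi$ and zero inputs on $[0,t]$. Define $g_\pi(\zeta)$ in the same way for the other side. By induction over clock ticks, the coupled run has transcript $\pi$ and zero inputs exactly when both of these events occur. Therefore
\[
\Pi(\xi,\zeta)=\sum_\pi f_\pi(\xi)g_\pi(\zeta).
\]
With respect to the uniform distribution on the ball, $\Pi$ is thus the kernel of an operator of rank at most $\Gamma$. Its trace is $\sum_\pi\mathbb{E}f_\pi(\xi)g_\pi(\xi)=1$. The trace is at most the sum of the singular values, which is at most $\sqrt{\Gamma}$ times the Hilbert--Schmidt norm. For independent uniform $\xi,\zeta$ we obtain
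\begin{align}
1/\Gamma\leq\mathbb{E}\,\Pi(\xi,\zeta)^2. \label{eq:rank}
\end{align}

For a deterministic protocol, $\Pi$ takes only the values $0$ and $1$, so the exponent $2$ in \eqref{eq:rank} can be replaced by any positive number. For a shared seed, condition on the seed, use the deterministic inequality with exponent $1$, and average. This gives $1/\Gamma\leq\mathbb{E}\,\Pi$.

Set $r=p$, $2p$, or $np$ for $\chi=1$, $2$, or $\infty$, so that $h_r=h_{\chi p}$. In all three cases \eqref{eq:Pi} yields
\begin{align*}
\frac1\Gamma&\leq\mathbb{E}\min\Big\{1,\frac{K^r}{\|\Phi(\xi-\zeta)\|^r}\Big\}\\
&=\int_K^\infty\frac{rK^r}{s^{r+1}}\Pr\{\|\Phi(\xi-\zeta)\|\leq s\}\,ds .
\end{align*}
Let $0<\epsilon<1$. Apply \eqref{eq:ball} with $\vartheta_\ell=(1-\epsilon)\theta_\ell(r)$ if $\re\mu_\ell+\lambda>0$, and $\vartheta_\ell=0$ otherwise. Since $\sum\vartheta_\ell<r$, the integral converges, and
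\[
\ex^{(1-\epsilon)h_r(\lambda)t}\leq c\,\ex^{\kappa_Rt}.
\]
Letting $t\to\infty$ and then $\epsilon\to0$ proves the first inequality.

\textit{Followers.} Suppose $\kappa_F<\infty$, let $S$ attain it, and let $j\in S$. Start all roots at $\xi$ and all followers at $0$. The roots behave as if everyone had started at $\xi$, so $x_1(t)=\ex^{At}\xi$ almost surely. By (P2) and Markov's inequality, $\|\Phi\xi-\ex^{\lambda t}x_j(t)\|\leq2K$ with probability at least $1/2$. For fixed seeds, $x_j(t)$ is determined by the signals entering $S$, so it takes at most $c\,\ex^{\kappa_Ft}$ values as $\xi$ varies. Apply \eqref{eq:ball} to each value, with $\vartheta_\ell=1$ if $\re\mu_\ell+\lambda>0$ and $\vartheta_\ell=0$ otherwise. This gives $1/2\leq c\,\ex^{(\kappa_F-h_\infty(\lambda))t}$ for all $t$. $\square$

\begin{remark}\label{rem:model}
Suppose that, under (P1), a model of an agent is computed from the signal on channel $e$ and its error decays at rate $\lambda$ in the sense of (P2). The last paragraph of the proof, applied to agreeing initial states, gives $C_e\geq h_\infty(\lambda)$ for every $\chi$. A protocol that works below the entropy therefore cannot keep such models of the neighbors.
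\end{remark}

\section{Event-triggered consensus with strongly connected graphs and communication delays}\label{sec:strong}
In this section all agents are roots. They will only test whether they still agree. An exact test limits how large an undetected disagreement can be, and a random test makes it unlikely. In both tests each agent holds an element of a known set of size $W$, and all agents obtain the same verdict.

\begin{lemma}[Exact test]\label{lem:exact}
Let $0<\rho<\kappa_R$. There is a deterministic test that accepts if and only if all inputs are equal. It takes time at most $\ln W/\rho+c$, with $c$ independent of $W$.
\end{lemma}

\textit{Proof}. Regard channel $e$ as $\lfloor C_e/\epsilon\rfloor$ parallel \emph{lines} of rate $\epsilon$. For small $\epsilon$ there is an integer $\nu$ with $\nu\epsilon>\rho$ such that every cut is crossed by at least $\nu$ lines. Let $\Lambda$ be the number of lines. Call two lines adjacent if some agent transmits or receives on both. This graph on the lines remains connected when fewer than $\nu$ lines are deleted, because every cut is still crossed.

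By the theorem of Lov\'asz, Saks, and Schrijver \cite{LSS89}, such a graph admits vectors $v_e\in\mathbb{R}^{\Lambda-\nu}$ such that any $\Lambda-\nu$ of them are independent and distinct nonadjacent lines have orthogonal vectors. The vectors can be taken to have integer entries \cite[Theorem 3 and its proof]{VC17}. For $\Lambda=\nu$ the assertion is vacuous.

The space $\{\phi\in\mathbb{Q}^\Lambda:\sum_e\phi_ev_e=0\}$ has dimension $\nu$. Parametrize it as $\phi_e=g_e^Ts$, with $s\in\mathbb{Q}^\nu$ and $g_e\in\mathbb{Z}^\nu$. A nonzero element has at most $\nu-1$ zero entries, so any $\nu$ of the $g_e$ are independent.

Fix $m$ and let $M=\lceil W^{1/(\nu m)}\rceil$. Encode the input of agent $i$ as $s_i^1,\dots,s_i^m\in\{0,\dots,M-1\}^\nu$. A line $e$ with transmitter $i$ carries the $m$ integers $\phi_e^l=g_e^Ts_i^l$. Each receiver $j$ checks that $\phi_e^l=g_e^Ts_j^l$ for all $l$. Now consider
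\[
Q=\sum_{l}\Big\|\sum_e\phi_e^lv_e\Big\|^2=\sum_{e,f}v_e^Tv_f\sum_l\phi_e^l\phi_f^l .
\]
Every pair $(e,f)$ with $v_e^Tv_f\neq0$ has a common agent, and we assign the pair to one such agent. Each agent floods the sum of its assigned terms and the outcome of its checks. The test accepts if all checks pass and $Q=0$.

Equal inputs are clearly accepted. Conversely, $Q=0$ implies that $\phi_e^l=g_e^Ts^l$ for all $e$, for some $s^l$. Agent $i$ transmits or receives on at least $\nu$ lines. If the checks pass, then $g_e^Ts_i^l=g_e^Ts^l$ on these lines, so $s_i^l=s^l$.

The lines need time $\epsilon^{-1}m\ln(cM)+c$, and the flooding needs $c_1\ln(2mM)$, with constants independent of $m$ and $M$. The total is at most $\big(\frac1{\nu\epsilon}+\frac{c_1}{\nu m}\big)\ln W$ plus a constant depending on $m$. It remains to fix $m$ large enough. $\square$

\begin{lemma}[Random test]\label{lem:random}
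Let $\chi\in\{1,2\}$, $H>0$, and $W\geq3$. There is a test of class $\chi$ that always accepts equal inputs and accepts any other inputs with probability at most $\ex^{-H}$. It takes time at most $\chi H/\kappa_R+c(1+\ln\ln W)$, with $c$ independent of $H$ and $W$.
\end{lemma}

\textit{Proof}. Use the $J=\lceil\log_2W\rceil$ binary digits of an input as the coefficients of a polynomial. For each channel choose a prime $P_e$ between $J\ex^{C_eH/\kappa_R}$ and twice that number, and an independent uniform point of $\mathbb{F}_{P_e}$. The transmitter sends the value of its polynomial at that point. If $\chi=2$, it draws the point itself and sends the point as well. The receivers compare with their own values and flood the outcomes. The time bound follows from (C2).

If the inputs are not all equal, let $S$ consist of the agents whose input equals that of agent 1. Each channel crossing $S$ has a receiver whose polynomial differs from the transmitter's. It misses the difference with probability at most $J/P_e\leq\ex^{-C_eH/\kappa_R}$. The product over these channels is at most $\ex^{-H}$. $\square$

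We also need a way to round that does not separate nearby vectors. Given vectors $\eta_i$ and positive weights $w_\ell$, agent 1 takes an integer $q_{1\ell}$ nearest to $w_\ell\eta_{1\ell}$ and floods its residue modulo 4. Agent $i$ takes an integer $q_{i\ell}$ nearest to $w_\ell\eta_{i\ell}$ among those with that residue. We call this \emph{rounding with weights} $w_\ell$. It takes constant time and has the following properties.

(R1) $|q_{i\ell}-w_\ell\eta_{i\ell}|$ is at most $2$, and at most $1/2$ for $i=1$.

(R2) If $w_\ell|\eta_{i\ell}-\eta_{1\ell}|\leq1$, then $q_{i\ell}=q_{1\ell}$. If $w_\ell|\eta_{i\ell}-\eta_{1\ell}|>3$, then $q_{i\ell}\neq q_{1\ell}$.

\begin{theorem}\label{th:strong}
Assume that $\mathcal{G}$ is strongly connected and that $h_{\chi p}(\lambda)<\kappa_R$. Then, for any known constant delays, there is a protocol of class $\chi$ that satisfies (P1) and (P2). Furthermore, there are $K,\beta>0$ such that
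\begin{align}
\|x_i(t)-x_j(t)\|_p+\|u_i(t)\|_p\leq K\Delta^\beta\ex^{-\lambda t} \label{eq:main}
\end{align}
for all $i,j,t$ and all allowed initial states, where $\Delta=\max_{i,j}\|x_i(0)-x_j(0)\|$.
\end{theorem}

\textit{Proof}. \textit{Parameters.} Let $r=\chi p$. Choose $\lambda_1>\lambda$ and $a_1\geq\dots\geq a_n>0$ such that
\[
a_\ell>\re\mu_\ell+\lambda_1,\qquad\sum_\ell\theta_\ell(r)a_\ell<\kappa_R .
\]
If $r<n$, put $D=a_{\lceil r\rceil}$ and $\bar a_\ell=(a_\ell-D)^+$. Then
\begin{align}
\chi pD+\sum_\ell\bar a_\ell=\sum_\ell\theta_\ell(r)a_\ell . \label{eq:split}
\end{align}
We can therefore choose $\gamma>pD$, $L>1$, and $\rho$ with
\begin{align}
\chi\gamma+\sum_\ell\bar a_\ell<\rho<\kappa_R,\qquad\gamma(1-1/L)\geq pD. \label{eq:par}
\end{align}
If $r\geq n$, put $D=0$, $\bar a_\ell=a_\ell$, and $L=1$, choose $\sum a_\ell<\rho<\kappa_R$, and omit the random tests and the term $\chi\gamma$ everywhere below.

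Stage $k\geq1$ occupies $[t_{k-1},t_k]$, where $t_k=k^2T$. Its length is $T_k=(2k-1)T$, and $T\geq1$ is fixed later. We write $X_k\lesssim Y_k$ if $X_k\leq c^{k+1}Y_k$ for all $k$, where $c$ may depend on $T$. The factor $c^{k+1}$ grows more slowly than any exponential in $t_k$.

Take coordinates in a real Jordan basis of $A$, ordered like the $\re\mu_\ell$. Scale the basis so that all coordinates of every allowed $\xi_i=x_i(0)$ lie in $[-\frac12,\frac12]$. Then
\begin{align}
\|\ex^{At}v\|\leq c\,\ex^{-\lambda_1t}\max_\ell\ex^{a_\ell t}|v_\ell| . \label{eq:flow}
\end{align}
Define a fine norm and a coarse norm by
\[
|v|_k=\max_\ell\ex^{a_\ell t_k}|v_\ell|,\qquad
\langle v\rangle_k=\max_\ell\ex^{\bar a_\ell t_k}|v_\ell| .
\]
They satisfy $\langle v\rangle_k\leq|v|_k\leq\ex^{Dt_k}\langle v\rangle_k$ and $|v|_{k+1}\lesssim|v|_k$.

\textit{Protocol.} By controllability, choose $F$ with $\|\ex^{(A+BF)t}\|\leq c\,\ex^{-\lambda_1t}$. For $t\in[t_k,t_{k+1})$, agent $i$ applies
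\begin{align}
u_i=F(x_i-y_i),\qquad y_i(t)=\ex^{At}\eta_i^k . \label{eq:u}
\end{align}
The agents share a mode, which is \emph{free}, \emph{rounded}, or \emph{locked}. They start in the free mode with $\eta_i^0=\xi_i$ and $\bar q^0=z^0=0$. Unless they are locked, stage $k$ has three steps.

1) Round the $\eta_i^{k-1}$ with weights $\ex^{\bar a_\ell t_k}$ and apply the exact test to the results. If it accepts, call the common result $\bar q^k$ and set $z^k_\ell=\ex^{-\bar a_\ell t_k}\bar q^k_\ell$.

2) In the free mode, round the $\xi_i$ with weights $\ex^{a_\ell t_k}$, call the results $q_i^k$, and set $\hat\xi^k_{i\ell}=\ex^{-a_\ell t_k}q^k_{i\ell}$. Also round the $\xi_i$ with the larger weights $3\ex^{La_\ell t_k}$, and apply the random test to these last results. In the rounded mode, keep $q_i^k=q_i^{k-1}$ and $\hat\xi_i^k=\hat\xi_i^{k-1}$, and apply the random test to the $q_i^k$. In both modes use fresh random points and $H=\gamma T_k$.

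3) If the exact test rejects, or if the random test rejects in the rounded mode, become locked and set $\eta_i^{s}=z^{k-1}$ for all $s\geq k$. Otherwise, if the random test rejects in the free mode, enter the rounded mode and set $\eta_i^k=\hat\xi_i^k$. If nothing rejects, set $\eta_i^k=\eta_i^{k-1}$.

The factor $L$ makes the random test look ahead, so that it starts to examine a difference long before that difference matters.

\textit{Each stage fits in its interval.} If the agents are not locked after stage $k\geq0$, then
\begin{align}
\langle\eta_i^k-z^k\rangle_k\leq4 . \label{eq:inv}
\end{align}
Indeed, by (R1), step 1 contributes at most 2 and a change to the rounded mode contributes at most 2. Consequently coordinate $\ell$ of each input to the exact test in stage $k$ lies within $6\ex^{\bar a_\ell T_k}$ of the commonly known number $\ex^{\bar a_\ell t_k}z_\ell^{k-1}$. That test can therefore use $W\leq13^n\ex^{T_k\sum\bar a_\ell}$. For the random test we can take $\ln W\leq c(1+t_k)\leq c(1+T_k^2)$. By Lemmas \ref{lem:exact} and \ref{lem:random}, the stage needs time at most
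\[
\rho^{-1}\Big(\chi\gamma+\sum_\ell\bar a_\ell\Big)T_k+c(1+\ln T_k),
\]
with $c$ independent of $T$ and $k$. By the choice of $\rho$, we can fix $T$ so that this is at most $T_k$ for all $k$.

\textit{Moment estimate.} Put $\eta_1^{-1}=\eta_1^0$ and
\[
Z_k=\max_{i\in\RR}|\eta_i^k-\eta_1^k|_k+|\eta_1^k-\eta_1^{k-1}|_k .
\]
We claim that
\begin{align}
\|Z_k\|_p\lesssim1. \label{eq:Z}
\end{align}
If the agents are not locked after stage $k$, then \eqref{eq:inv} and (R1) give $Z_k\leq8\ex^{Dt_k}+\frac12$. If they become locked in stage $k$, then \eqref{eq:inv} at $k-1$ gives $Z_k\leq4\ex^{a_1T_k}\ex^{Dt_k}$. Afterwards $Z_k=0$. Thus, for every outcome,
\begin{align}
Z_k\lesssim\ex^{Dt_k}. \label{eq:sure}
\end{align}
This proves \eqref{eq:Z} when $D=0$. Let $D>0$ and fix $k$ and the initial states. Note that once the mode is not free and the $\eta_i$ are all equal, they never change again.

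Suppose first that $\max_i|\xi_i-\xi_1|_k\leq1$. By (R2), in every stage $s\leq k$ begun in the free mode, the exact test accepts and the $q_i^s$ are equal. A change to the rounded mode then makes the $\eta_i$ equal. So the agents are not locked after stage $k$, and $Z_k\leq3/2$.

Suppose now that $\max_i|\xi_i-\xi_1|_k>1$, which forces $k\geq1$. Let $E$ be the event that the $\eta_i^{k-1}$ are not all equal. Outside $E$ the free mode has already ended, so $Z_k=0$. On $E$, every stage $s\leq k-1$ with $Lt_s\geq t_k$ ran the random test on inputs that were not all equal. In the free mode this follows from (R2). In the rounded mode it holds because equal inputs would have kept the $\eta_i$ equal. At most one of these tests rejected, since a second rejection locks the agents.

The total length of these stages is at least $t_{k-1}-t_k/L$, and each has length at most $T_k$. Given the past, a test in stage $s$ accepts unequal inputs with probability at most $\ex^{-\gamma T_s}$. A union bound over the exceptional stage, together with \eqref{eq:par}, gives
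\[
\Pr(E)\leq k\,\ex^{-\gamma((1-1/L)t_k-2T_k)}\lesssim\ex^{-pDt_k}.
\]
Combining this with \eqref{eq:sure} proves \eqref{eq:Z}.

\textit{Convergence.} By \eqref{eq:Z} and the triangle inequality, the variables $|\eta_i^k-\eta_j^k|_k$ and $|\eta_i^k-\eta_i^{k-1}|_k$ have $p$-norm $\lesssim1$. By \eqref{eq:flow}, $\|y_i(t)-y_j(t)\|_p\lesssim\ex^{-\lambda_1t}$ on $[t_k,t_{k+1})$, and the jump of $y_i$ at $t_k$ has $p$-norm $\lesssim\ex^{-\lambda_1t_k}$. The error $x_i-y_i$ starts at zero and evolves with the matrix $A+BF$ between jumps. Summing over the jumps gives $\|x_i(t)-y_i(t)\|_p\lesssim\ex^{-\lambda_1t}$ on $[t_k,t_{k+1})$. Hence the left side of \eqref{eq:main} is at most $c\,\ex^{-\lambda_2t}$, where $\lambda_2=(\lambda+\lambda_1)/2$.

Finally, if $\Delta\ex^{La_1t}$ is below a suitable constant, then by (R2) no test rejects in any stage completed by time $t$. The inputs then vanish on $[0,t]$, and by \eqref{eq:flow} the disagreement is at most $c\Delta\ex^{(a_1-\lambda_1)t}$. This proves (P1). It also shows that the left side of \eqref{eq:main} is always at most
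\[
c\,\ex^{-\lambda_2t}\min\{1,\Delta\ex^{La_1t}\}.
\]
Now \eqref{eq:main} follows with $\beta=\min\{1,(\lambda_2-\lambda)/(La_1)\}$. $\square$

\begin{remark}
Identity \eqref{eq:split} explains the threshold. Spending $\sum(a_\ell-D)^+$ on exact tests limits the scaled disagreement to about $\ex^{Dt}$. Spending $\chi pD$ on random tests makes an unresolved disagreement as rare as $\ex^{-pDt}$. Theorem \ref{th:nec} shows that no protocol improves on the best such split.
\end{remark}

\begin{remark}
On a strongly connected graph with $h_{\chi p}(0)<\kappa_R$, the supremum of achievable rates is the solution of $h_{\chi p}(\lambda)=\kappa_R$. For mean square, a shared seed, and $n\geq2$, it equals
\[
\min\big\{\kappa_R-\re\mu_1,\ \tfrac12(\kappa_R-\re\mu_1-\re\mu_2)\big\}.
\]
Together with \eqref{eq:cap}, this is the exact tradeoff between convergence rate and minimum inter-event times.
\end{remark}

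\section{Event-triggered consensus with spanning trees and communication delays}\label{sec:tree}
Followers cannot report a disagreement to the roots, so they must be told the trajectory. We use the multicast theorem of network coding \cite{Ahlswede00}. For completeness we prove the version we need, following the algebraic method of \cite{Koetter03}.

\begin{lemma}[Delivery]\label{lem:deliver}
Let $0<\rho<\kappa_F<\infty$. There is a deterministic procedure with the following property: if all roots hold the same element of a set of size $W$, then every follower learns it. The procedure uses only channels heard by followers. For all inputs it takes time at most $\ln W/\rho+c$.
\end{lemma}

\textit{Proof}. Split these channels into $\Lambda$ lines of rate $\epsilon$, so that at least $\nu$ lines enter each nonempty set of followers and $\nu\epsilon>\rho$. Give the lines transmitted by roots Vandermonde vectors $g_e\in\mathbb{Z}^\nu$, any $\nu$ of which are independent. Encode the element as $s^1,\dots,s^m\in\mathbb{F}_P^\nu$, where $P$ is prime, and put $s^l=0$ for $l>m$.

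In round $l$, a root line carries $g_e^Ts^l$. A follower line $f$ carries a linear combination, with coefficients $\alpha_{fe}$, of the symbols that its transmitter heard in round $l-1$. It carries zero in round 1. In terms of generating series, with $s(X)=\sum_ls^lX^{l-1}$, the lines carry $(I-X\alpha)^{-1}Gs(X)$. Here $G$ has rows $g_e^T$ for root lines and zero rows for the others.

Draw an arc from line $e$ to follower line $f$ if the transmitter of $f$ hears $e$. Fix a follower $j$. Suppose that deleting some lines separates the root lines from the lines heard by $j$. The followers that hear no line still reachable from a root line form a set containing $j$, and every line entering this set has been deleted. So at least $\nu$ lines were deleted. By Menger's theorem there are $\nu$ disjoint paths from root lines to lines heard by $j$.

Let $Y_j(X)$ consist of the $\nu$ rows of $(I-X\alpha)^{-1}G$ belonging to the last lines of these paths. If $\alpha$ equals one along the paths and zero elsewhere, then $\det Y_j$ is a nonzero monomial of degree at most $\Lambda$. The corresponding coefficient of $\det Y_j$ is therefore a nonzero integer polynomial in $\alpha$. Fix an integer $\alpha$ at which these polynomials are nonzero for all $j$. Their values remain nonzero modulo every prime above some constant.

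Multiplication by the adjugate of $Y_j$ now shows that $Y_js\equiv0$ modulo $X^{m+\Lambda}$ implies $s\equiv0$ modulo $X^m$. Thus all followers can decode after $m+\Lambda$ rounds. Choosing $P$ between $W^{1/(\nu m)}$ and $cW^{1/(\nu m)}$, the time is at most $\frac{m+\Lambda}{\nu\epsilon m}\ln W$ plus a constant depending on $m$. Fix $m$ large enough. $\square$

\begin{theorem}\label{th:tree}
Assume that $\mathcal{G}$ has a spanning tree and that one of the following conditions holds.

(a) No channel has both a root and a follower among its receivers, and
\[
h_{\chi p}(\lambda)<\kappa_R,\qquad h_\infty(\lambda)<\kappa_F .
\]

(b) The channels are arbitrary, and
\[
h_{\chi p}(\lambda)/\kappa_R+h_\infty(\lambda)/\kappa_F<1 .
\]
Then the conclusions of Theorem \ref{th:strong} hold for all $N$ agents.
\end{theorem}

\textit{Proof}. We may assume that there are followers. The roots run the protocol of Theorem \ref{th:strong} among themselves and flood the mode at the end of each stage. If there is only one root, it stays free and only computes $q_1^k$, and we set $L=1$. We take $T$ large enough that $\ex^{a_nT}\geq8$.

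In each stage $k$ begun in the free mode, Lemma \ref{lem:deliver} is used once for each coordinate $\ell$. The input of root $i$ is $q_{i\ell}^k$ modulo $W_\ell=\lceil2\ex^{a_\ell T_k}\rceil$. These inputs may differ, and a follower that cannot decode takes residue zero. For any $\rho'<\kappa_F$, the deliveries need time at most $T_k\sum a_\ell/\rho'+c$. Under (a) they run in parallel with the tests, on different channels. Under (b) they run after the tests. Choose $a_\ell$, $\gamma$, $\rho$, and $\rho'$ close enough to $(\re\mu_\ell+\lambda)^+$, $pD$, $\kappa_R$, and $\kappa_F$. In either case the stage then fits in its interval for large $T$.

Put $q_i^0=\hat\xi_i^0=0$ for all agents. Follower $j$ takes as $q_{j\ell}^k$ an integer with the decoded residue that is nearest to $\ex^{a_\ell T_k}q_{j\ell}^{k-1}$. It sets $\hat\xi_{j\ell}^k=\ex^{-a_\ell t_k}q_{j\ell}^k$. In stages begun in the rounded mode it keeps $\hat\xi_j^k=\hat\xi_j^{k-1}$. As long as the roots are not locked, it applies \eqref{eq:u} with
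\[
\eta_j^k=\begin{cases}\xi_j,&\text{if }|\xi_j-\hat\xi_j^k|_k\leq2,\\ \hat\xi_j^k,&\text{otherwise.}\end{cases}
\]

We first show that decoding errors are controlled by the disagreement of the roots in the same coordinate. If the roots are not locked after stage $k$, then for each $\ell$
\begin{align}
|\hat\xi_{j\ell}^k-\hat\xi_{1\ell}^k|\lesssim\max_{i\in\RR}|\eta_{i\ell}^k-\eta_{1\ell}^k| . \label{eq:fol}
\end{align}
In a free stage, (R1) gives
\[
|q_{1\ell}^k-\ex^{a_\ell T_k}q_{1\ell}^{k-1}|\leq\tfrac12+\tfrac12\ex^{a_\ell T_k}<W_\ell/2 .
\]
Hence the left side of \eqref{eq:fol} is zero before the first stage $s$ in which the roots' values $q_{i\ell}^s$ differ. In any stage $s'$, each of the two estimates moves by at most $2\ex^{-a_\ell t_{s'-1}}$. For $k\geq s$ the left side is therefore $\lesssim\ex^{-a_\ell t_s}$.

On the other hand, (R2) gives $\max_{i\in\RR}|\xi_{i\ell}-\xi_{1\ell}|>\ex^{-a_\ell t_s}$. If the rounded mode is entered in stage $s$, the new coordinates are multiples of $\ex^{-a_\ell t_s}$ that are not all equal. If it is entered later, each coordinate moves by at most $\ex^{-a_\ell t_s}/4$. In all cases the right side of \eqref{eq:fol} is at least $\ex^{-a_\ell t_s}/2$ for $k\geq s$. This proves \eqref{eq:fol}. Since $|\hat\xi_1^k-\eta_1^k|_k\leq1/2$, we obtain $|\eta_j^k-\eta_1^k|_k\lesssim1+Z_k$ before locking.

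Suppose the roots become locked in stage $k$. By \eqref{eq:inv} and \eqref{eq:fol}, there is a known constant $c_0$ such that $\langle\hat\xi_j^{k-1}-z^{k-1}\rangle_{k-1}\leq c_0^k$. Agent 1 floods $\bar q^{k-1}$ modulo $2\lceil c_0^k\rceil+1$, and from this every follower recovers $z^{k-1}$. The flooding takes time at most $ck$, hence at most a fixed number $k_1$ of stages. Each follower keeps $\eta_j^{k-1}$ until $t_{k+k_1}$ and then adopts $z^{k-1}$ permanently. For $k\leq s<k+k_1$ we have $|\eta_j^s-\eta_1^s|_s\lesssim1+Z_{k-1}+Z_k$.

Thus, for every outcome and every $k$,
\[
|\eta_j^k-\eta_1^k|_k\lesssim1+\sum_{s\leq k}Z_s ,
\]
and the right side has $p$-norm $\lesssim1$ by \eqref{eq:Z}. Moreover, if $\Delta\ex^{La_1t_k}$ is below a suitable constant, then the mode is still free, $\hat\xi_j^k=\hat\xi_1^k$, and $\eta_j^k=\xi_j$. The convergence step in the proof of Theorem \ref{th:strong} now applies to all agents. $\square$

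\begin{remark}
The restriction on channels in (a) holds in every point-to-point network. There, Theorems \ref{th:nec} and \ref{th:tree} differ only in the case of equality. By (b), in any network that satisfies \eqref{eq:nec}, multiplying all capacities by any factor greater than two is sufficient.
\end{remark}

\begin{remark}
The messages depend only on initial states and seeds. A bounded additive disturbance in \eqref{eq:agents} therefore acts only on the stable tracking error $x_i-y_i$, and adds to \eqref{eq:main} a term proportional to its bound.
\end{remark}

\begin{remark}
These are capacity results. The constant $K$ can be very large near the threshold or for long delays. The codes are designed for a known network, and the construction uses the exact matrix $A$ and exact measurements of the initial states. Unlike the protocol of \cite{Garcia15}, it does not preserve a weighted average of the free trajectories.
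\end{remark}

\section{Example}\label{sec:ex}
Take the six-agent graph of \cite{Garcia15} with point-to-point links. Its roots are $1,2,3,6$, joined by the links $1\to2$, $2\to3$, $3\to1$, $2\to6$, and $6\to3$. The followers are reached by $3\to4$, $2\to5$, and $6\to5$. Let each agent consist of five copies of the unstable oscillator used there, so that
\[
A=I_5\otimes\begin{bmatrix}0.192&-0.439\\0.431&0.108\end{bmatrix},\quad
B=I_5\otimes\begin{bmatrix}-1.45\\0.93\end{bmatrix}.
\]
All ten eigenvalues have real part $0.15$. For $\lambda=0.03$ we have $h_2=0.36$, $h_4=0.72$, and $h_\infty=1.8$ nats per second.

If the five links between roots have the same capacity $C$, then $\kappa_R=2C$. By \eqref{eq:cap}, a link with $b$-bit packets has capacity above $C^*$ exactly when its minimum inter-event time is below
\[
\tau^*=\frac1{C^*}\ln\frac{2^b}{1-\ex^{-C^*\delta}} .
\]
For mean-square consensus with $b=8$ and $\delta=1$ ms, the thresholds for these links are as follows.
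\begin{center}
\begin{tabular}{lcc}
\hline
Protocol class & $C^*$ (nats/s) & $\tau^*$ (s)\\
\hline
Deterministic & 0.90 & 13.95\\
Private seeds & 0.36 & 37.43\\
Shared seed & 0.18 & 78.71\\
\hline
\end{tabular}
\end{center}
The table is the same for all delays, and its last two rows do not change if more copies of the oscillator are added. In all three classes the threshold is $1.8$ nats per second for the link $3\to4$, and also for the two links into agent 5 taken together.

\section{Conclusions}\label{sec:con}
The capacity threshold for noninvasive, uniformly exponential consensus in the $p$-th moment was determined for all strongly connected networks and for all point-to-point networks with a spanning tree. The cuts between roots must carry the $p$ largest unstable exponents with a shared seed, the $2p$ largest with private seeds, and all of them without randomness. The cuts into followers must always carry all of them. Known constant delays change only the constants. The case of equality remains open, as does the exact threshold when one channel serves both roots and followers.

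\begin{thebibliography}{99}
\bibitem{Dimarogonas12} D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, ``Distributed event-triggered control for multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{Nowzari19} C. Nowzari, E. Garcia, and J. Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol. 105, 2019.
\bibitem{Garcia15} E. Garcia, Y. Cao, X. Wang, and D. W. Casbeer, ``Decentralized event-triggered consensus of linear multi-agent systems under directed graphs,'' arXiv preprint, Feb. 2015.
\bibitem{Khojasteh16} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti, ``The value of timing information in event-triggered control,'' arXiv:1609.09594.
\bibitem{Tatikonda04} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
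\bibitem{Nair04} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{Li11} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{Qiu16} Z. Qiu, L. Xie, and Y. Hong, ``Data rate for distributed consensus of multi-agent systems with high order oscillator dynamics,'' arXiv:1609.09206.
\bibitem{You11} K. You and L. Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{Meng15} Y. Meng, T. Li, and J.-F. Zhang, ``Coordination over multi-agent networks with unmeasurable states and finite-level quantization,'' arXiv:1505.03259.
\bibitem{Kawan14} C. Kawan and J.-C. Delvenne, ``Network entropy and data rates required for networked control,'' arXiv:1409.6037.
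\bibitem{KN97} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{Alon09} N. Alon, ``Perturbed identity matrices have high rank: proof and applications,'' \emph{Combin. Probab. Comput.}, vol. 18, 2009.
\bibitem{Lalonde21} O. Lalonde, N. S. Mande, and R. de Wolf, ``Tight bounds for the randomized and quantum communication complexities of equality with small error,'' in \emph{Proc. FSTTCS}, 2023.
\bibitem{Falconer88} K. J. Falconer, ``The Hausdorff dimension of self-affine fractals,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 103, 1988.
\bibitem{AES17} N. Alon, K. Efremenko, and B. Sudakov, ``Testing equality in communication graphs,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{VC17} P. Vrana and M. Christandl, ``Entanglement distillation from Greenberger--Horne--Zeilinger shares,'' \emph{Commun. Math. Phys.}, vol. 352, 2017. Theorem numbering as in arXiv:1603.03964.
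\bibitem{Sahai06} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{LSS89} L. Lov\'asz, M. Saks, and A. Schrijver, ``Orthogonal representations and connectivity of graphs,'' \emph{Linear Algebra Appl.}, vol. 114/115, pp. 439--454, 1989; correction, vol. 313, pp. 101--105, 2000.
\bibitem{Ahlswede00} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{Koetter03} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\end{thebibliography}

\end{document}
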